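\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\renewcommand\thesection{\arabic{section}}
\renewcommand\thesectiondis{\arabic{section}}
\newcommand{\ceiling}[1]{\left\lceil{#1}\right\rceil}
\newcommand{\floor}[1]{\left\lfloor{#1}\right\rfloor}
\newcommand{\kU}{$\mathbf{k^2U}$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\title{A Short Direct Proof of the\\ k$^2$U Schedulability Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many utilization-based tests for fixed-priority real-time scheduling come from one result: the \kU{} framework of Chen, Huang, and Liu, which turns any $k$-point effective schedulability test into a closed-form sufficient condition. Its original proof solves a linear program by classifying and comparing extreme points. In this paper, we instead name a point at which the test succeeds, namely the one with the largest ratio to an explicit reference point. One telescoping sum and two inequalities then prove both the hyperbolic bound and its general form with task-dependent coefficients, with no additional assumptions.

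We also revisit deadline-monotonic scheduling of constrained-deadline sporadic tasks on one preemptive processor. The argument gives a test, linear-time for each task, with speed-up factor approximately $1.76322$. An example shows that the hyperbolic test, for which this factor was originally stated, needs a speed above $1.77$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Designers of real-time systems often need to certify deadlines from little more than the utilizations of the tasks. Such certificates are usually derived from a more detailed test. For constrained-deadline sporadic tasks under preemptive fixed-priority scheduling on one processor, the detailed test is the time-demand analysis (TDA) \cite{LSD89}: task $\tau_k$ meets its deadlines if some $t\in(0,D_k]$ satisfies
\begin{equation}
\label{eq:tda}
C_k+\sum_{\tau_i\in hp(\tau_k)}\ceiling{\frac{t}{T_i}}C_i\le t .
\end{equation}
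Here $C_i$, $T_i$, and $D_i$ are the execution time, period, and relative deadline of $\tau_i$, and $hp(\tau_k)$ contains the tasks that have priority over $\tau_k$.

Chen, Huang, and Liu \cite{k2U} observed that Eq.~\eqref{eq:tda} and its analogues for other task models take a common linear form at $k$ suitable time points. Their main result gives closed-form conditions under which one of these points must satisfy the test. It comes as a hyperbolic bound \cite[Lemma~1]{k2U} and as a more precise bound with task-dependent coefficients \cite[Lemma~4]{k2U}. This paper proves both in a few lines.

\noindent\textbf{Related Work.}
Liu and Layland \cite{LL73} derived the utilization bound of rate-monotonic (RM) scheduling by transforming task sets into a worst case. Devillers and Goossens \cite{DG00} corrected and completed that argument. Bini et al.\ \cite{BBB03} obtained the hyperbolic bound for RM from the same worst case, and Liu and Chen \cite{LC14} extended it to bursty interference. The \kU{} framework generalizes these bounds. Later reports on the framework \cite{compare,auto} restate its lemmas and refer to \cite{k2U} for the proofs, and we know of no other proof in that generality.

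Our proof has two borrowed ingredients. The reference points are the extreme testing points found in \cite{k2U}, which generalize the worst-case periods of \cite{LL73,BBB03}. Comparing two positive vectors at a coordinate of largest ratio is the classical argument of Collatz \cite{Collatz} and Wielandt \cite{Wielandt} for nonnegative matrices. What we add is the observation that these two ingredients already suffice. No theorem from these papers is used in the proof of the framework.

\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove Lemmas~1 and~4 of \cite{k2U} at full strength by one calculation, which also identifies a successful testing point (Lemma~\ref{lem:main}). The two total utilization bounds of the framework follow without Lagrange multipliers (Lemmas~\ref{lem:total} and~\ref{lem:log}).
\item For constrained-deadline sporadic tasks on one preemptive processor, we recover the tests of \cite[Theorem~1]{k2U}. We show that the speed-up factor in \cite[Theorem~2]{k2U} does not hold for the test named there, and we prove it for a closely related test (Theorem~\ref{thm:speed}).
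\end{enumerate}

\noindent\textbf{Comparison to the Original Proof:}
The proof of the hyperbolic bound in \cite{k2U} assumes that all $k$ points fail and minimizes $C_k$ under this assumption. It relaxes the resulting linear program, introduces a slack variable, checks boundedness, and applies the extreme point theorem. It then classifies the extreme points, compares their values, and minimizes over the slack. Task-dependent coefficients need a further exchange argument with two cases. The proof below needs none of these steps. It also avoids the reduction to a worst-case task set on which the proofs in \cite{LL73,DG00,BBB03} rest.

\section{Task and Scheduling Models}
\label{sec:model}

A sporadic task $\tau_i$ releases jobs at least $T_i$ time units apart. Each job needs at most $C_i$ units of execution and is due $D_i$ time units after its release. These parameters are positive, and $U_i=C_i/T_i$ is the utilization. Deadlines are \emph{implicit} if $D_i=T_i$ for all tasks, and \emph{constrained} if $D_i\le T_i$ for all tasks. A task is \emph{schedulable} under a policy if none of its jobs can miss a deadline.

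Scheduling is preemptive throughout. RM gives priority to shorter periods, and deadline-monotonic (DM) scheduling to shorter relative deadlines. The lemmas in Sec.~\ref{sec:framework} are statements about real numbers, so they do not depend on this task model or on the number of processors.

\section{Analysis Flow}
\label{sec:flow}

Tasks are verified in priority order. We therefore fix a task $\tau_k$ and suppose that its $k-1$ higher-priority tasks are schedulable. The analysis has two stages. The first depends on the model and produces $k$ linear inequalities, any one of which guarantees schedulability. The second shows that a closed-form condition forces one of them to hold. Sec.~\ref{sec:framework} treats the second stage in general, and Sec.~\ref{sec:app} carries out the first for TDA. Empty sums are $0$ and empty products are $1$.

\section{Proof of the \kU{} Framework}
\label{sec:framework}

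We start with a small instance, then give the definition and the main lemma.

\begin{example}
\label{ex:rm}
Consider three implicit-deadline tasks under RM on one processor, with periods $60,88,100$ and execution times $15,22,28$. For $\tau_3$, the left-hand side of Eq.~\eqref{eq:tda} at $t=60,88,100$ equals $65,80,102$. Of these three points, only $88$ succeeds.
\end{example}

\begin{definition}[Chen, Huang, and Liu \cite{k2U}]
\label{def:kpoint}
Let $C_k>0$ and $0<t_1\le\cdots\le t_k$, and let $U_i>0$ and $\alpha_i,\beta_i\ge0$ for $i<k$. For $1\le j\le k$, the point $t_j$ \emph{passes} if $L_j\le t_j$, where
\begin{equation}
\label{eq:L}
L_j=C_k+\sum_{i=1}^{k-1}\alpha_iU_it_i+\sum_{i=1}^{j-1}\beta_iU_it_i .
\end{equation}
These data form a \emph{$k$-point effective schedulability test} for a scheduling policy if the existence of a passing point implies that $\tau_k$ is schedulable.
\end{definition}

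The definition in \cite{k2U} requires $\alpha_i,\beta_i>0$; allowing zero will be useful in Sec.~\ref{sec:app}. Define the \emph{reference points}
\begin{equation}
\label{eq:p}
p_j=\frac{1}{\prod_{i=j}^{k-1}(1+\beta_iU_i)},\qquad 1\le j\le k .
\end{equation}
Since $\beta_iU_ip_i=p_{i+1}-p_i$ and $p_k=1$, we have
\begin{equation}
\label{eq:tele}
\sum_{i=j}^{k-1}\beta_iU_ip_i=1-p_j .
\end{equation}

\begin{lemma}[Lemmas 1 and 4 of \cite{k2U}]
\label{lem:main}
A $k$-point effective schedulability test has a passing point, and hence $\tau_k$ is schedulable, if
\begin{equation}
\label{eq:general}
\frac{C_k}{t_k}\le 1-\sum_{i=1}^{k-1}(\alpha_i+\beta_i)U_ip_i .
\end{equation}
The same conclusion holds if $\alpha,\beta>0$ satisfy $\alpha_i\le\alpha$ and $\beta_i\le\beta$ for all $i<k$, and
\begin{equation}
\label{eq:hyper}
\frac{C_k}{t_k}\le\frac{\frac{\alpha}{\beta}+1}{\prod_{i=1}^{k-1}(1+\beta U_i)}-\frac{\alpha}{\beta}.
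\end{equation}
\end{lemma}

\begin{proof}
Assume Eq.~\eqref{eq:general}. Choose $j$ to maximize $t_j/p_j$, and call the maximum $\lambda$. Then $t_i\le\lambda p_i$ for all $i$, and in particular $t_k\le\lambda$. Using these bounds, then Eq.~\eqref{eq:general}, and then Eq.~\eqref{eq:tele}, we get
\begin{align*}
L_j&\le\lambda\Bigl(\frac{C_k}{t_k}+\sum_{i=1}^{k-1}\alpha_iU_ip_i+\sum_{i=1}^{j-1}\beta_iU_ip_i\Bigr)\\
&\le\lambda\Bigl(1-\sum_{i=j}^{k-1}\beta_iU_ip_i\Bigr)=\lambda p_j=t_j .
\end{align*}

For the second statement we may take $\alpha_i=\alpha$ and $\beta_i=\beta$, because raising coefficients cannot decrease any $L_j$. By Eq.~\eqref{eq:tele}, the right-hand side of Eq.~\eqref{eq:general} is then $1-(\frac{\alpha}{\beta}+1)(1-p_1)$, which equals that of Eq.~\eqref{eq:hyper}.
\end{proof}

This completes the proof of the main result. The other two bounds of the framework are consequences of it, and their proofs are in the Appendix.

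\begin{lemma}[Lemma 2 of \cite{k2U}]
\label{lem:total}
Consider a $k$-point effective schedulability test with $k\ge2$, $\alpha_i\le\alpha$, and $\beta_i\le\beta$ for all $i<k$, where $\alpha,\beta>0$. Let $r=(\alpha+\beta)^{1/k}$ and $q=(1+\beta/\alpha)^{1/(k-1)}$. Task $\tau_k$ is schedulable if
\begin{equation}
\label{eq:total}
\frac{C_k}{t_k}+\sum_{i=1}^{k-1}U_i\le
\begin{cases}
1, & r<1,\\
\frac{(k-1)(q-1)}{\beta}, & r<\alpha,\\
\frac{(k-1)(r-1)+r-\alpha}{\beta}, & \text{otherwise.}
\end{cases}
\end{equation}
\end{lemma}

\begin{lemma}[Lemma 3 of \cite{k2U}]
\label{lem:log}
For a test and constants $\alpha,\beta$ as in Lemma~\ref{lem:total}, task $\tau_k$ is schedulable if
\begin{equation}
\label{eq:log}
\beta\sum_{i=1}^{k-1}U_i\le\ln\frac{\frac{\alpha}{\beta}+1}{\frac{C_k}{t_k}+\frac{\alpha}{\beta}} .
\end{equation}
\end{lemma}

\noindent\textbf{Remarks on the proof:}
In Example~\ref{ex:rm} we have $\alpha_i=\beta_i=1$ and $U_1=U_2=\frac14$. The reference points are $\frac{16}{25},\frac45,1$, and Eq.~\eqref{eq:general} holds with equality. The ratios $t_j/p_j$ are $93.75$, $110$, and $100$, so the proof selects $t_2=88$.

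The reference points also show that Eq.~\eqref{eq:general} cannot be relaxed without information about $t_1,\ldots,t_{k-1}$. If $t_i=t_kp_i$ for all $i$, then Eq.~\eqref{eq:tele} gives, for every $j$,
\[
L_j-t_j=C_k-t_k\Bigl(1-\sum_{i=1}^{k-1}(\alpha_i+\beta_i)U_ip_i\Bigr).
\]
Thus none of these points passes when Eq.~\eqref{eq:general} is violated.

To see the connection with \cite{Collatz,Wielandt}, write $C_k$ as $(C_k/t_k)\,t_k$. Eq.~\eqref{eq:L} then reads $L=At$ for a nonnegative matrix $A$, and Eq.~\eqref{eq:general} says that $Ap\le p$. This inequality carries over to $t$ in any coordinate where $t_j/p_j$ is largest.

\section{Applications for Fixed-Priority Scheduling}
\label{sec:app}

This section concerns constrained-deadline sporadic tasks on one processor. Following \cite{k2U}, let $hp_1(\tau_k)$ contain the higher-priority tasks with $T_i<D_k$, and let $C_k'$ be $C_k$ plus the execution times of the other higher-priority tasks. Put
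\[
W_k=C_k'+\sum_{\tau_i\in hp_1(\tau_k)}\floor{\frac{D_k}{T_i}}C_i .
\]
The first two conditions below form \cite[Theorem~1]{k2U}. The third is implicit in the proof of \cite[Theorem~2]{k2U}.

\begin{theorem}
\label{thm:fp}
In a constrained-deadline sporadic task system under preemptive fixed-priority scheduling on one processor, $\tau_k$ is schedulable if any one of the following holds:
\begin{align}
\Bigl(1+\frac{C_k'}{D_k}\Bigr)\prod_{\tau_i\in hp_1(\tau_k)}(1+U_i)&\le2,\label{eq:fp-a}\\
\frac{C_k'}{D_k}+\sum_{\tau_i\in hp_1(\tau_k)}U_i&\le k(2^{1/k}-1),\label{eq:fp-b}\\
\frac{W_k}{D_k}\prod_{\tau_i\in hp_1(\tau_k)}(1+U_i)&\le1.\label{eq:fp-c}
\end{align}
\end{theorem}

\begin{proof}
We use the testing points of \cite{k2U}. Number the tasks of $hp_1(\tau_k)$ from $1$ to $m-1$ so that $t_i=\floor{D_k/T_i}T_i$ is nondecreasing, and let $t_m=D_k$. Fix $i<m$; the ratio $t_i/T_i$ is a positive integer. For $j\le i$ we have $\ceiling{t_j/T_i}C_i\le U_it_i$. For $j>i$ we have $t_j\le D_k<t_i+T_i\le2t_i$, and so $\ceiling{t_j/T_i}C_i\le2U_it_i$. Each remaining higher-priority task contributes one job. Hence the left-hand side of Eq.~\eqref{eq:tda} at $t_j$ is at most
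\[
C_k'+\sum_{i=1}^{m-1}U_it_i+\sum_{i=1}^{j-1}U_it_i
=W_k+\sum_{i=1}^{j-1}U_it_i .
\]
The left form is an $m$-point test with constant term $C_k'$ and $\alpha_i=\beta_i=1$, for which Eq.~\eqref{eq:hyper} is Eq.~\eqref{eq:fp-a}. The right form is an $m$-point test with constant term $W_k$, $\alpha_i=0$, and $\beta_i=1$. For it, Eq.~\eqref{eq:general} reads $W_k/D_k\le p_1$, which is Eq.~\eqref{eq:fp-c}. Finally, Eq.~\eqref{eq:fp-b} implies Eq.~\eqref{eq:fp-a} by the inequality of arithmetic and geometric means (AM--GM), after padding the product with $k-m$ factors equal to $1$.
\end{proof}

A test has \emph{speed-up factor} $\rho$ if it accepts every task of every system that is feasible at unit speed, once all execution times are divided by $\rho$. Let $\Omega>0$ solve $\Omega e^{\Omega}=1$, so that $1/\Omega\approx1.76322$. Davis et al.\ \cite{DRBB09} showed that the exact speed-up factor of DM for constrained deadlines is $1/\Omega$, so no sufficient test for DM has a smaller one. Theorem~2 of \cite{k2U} states that Eq.~\eqref{eq:fp-a} attains this factor. That statement needs the following correction, which is proved in the Appendix.

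\begin{theorem}
\label{thm:speed}
For constrained-deadline sporadic tasks under preemptive DM on one processor, the test in Eq.~\eqref{eq:fp-c} has speed-up factor $1/\Omega$. The test in Eq.~\eqref{eq:fp-a} does not have speed-up factor $\rho$ for any $\rho\le1.77$.
\end{theorem}

The proof in \cite{k2U} deduces a violation of Eq.~\eqref{eq:fp-c} from a violation of Eq.~\eqref{eq:fp-a}. That deduction uses the failure of all the testing points, but Eq.~\eqref{eq:fp-a} can be violated while some point passes. The framework lemmas, and the safety of Eq.~\eqref{eq:fp-a} as a test, are unaffected.

\section{Conclusion}

The \kU{} bounds can be proved without solving an optimization problem. Under the closed-form condition, a testing point with the largest ratio to its reference point always passes. Since the four lemmas of the framework keep their statements, the new proofs can be substituted wherever those lemmas are invoked. Constructing a valid $k$-point test remains a separate step for each task model, and we have carried it out only for uniprocessor constrained-deadline sporadic tasks.

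\begin{thebibliography}{99}
\footnotesize

\bibitem{BMR90}
S.~K. Baruah, A.~K. Mok, and L.~E. Rosier.
Preemptively scheduling hard-real-time sporadic tasks on one processor.
In \emph{IEEE Real-Time Systems Symposium}, pages 182--190, 1990.

\bibitem{BBB03}
E.~Bini, G.~C. Buttazzo, and G.~M. Buttazzo.
Rate monotonic analysis: The hyperbolic bound.
\emph{IEEE Transactions on Computers}, 52(7):933--942, 2003.

\bibitem{k2U}
J.-J. Chen, W.-H. Huang, and C.~Liu.
k$^2$U: A general framework from $k$-point effective schedulability analysis to utilization-based tests.
In \emph{IEEE Real-Time Systems Symposium}, 2015.
Statements are cited from the extended version, arXiv:1501.07084.

\bibitem{compare}
J.-J. Chen, W.-H. Huang, and C.~Liu.
Evaluate and compare two utilization-based schedulability-test frameworks for real-time systems.
arXiv:1505.02155, 2015.

\bibitem{auto}
J.-J. Chen, W.-H. Huang, and C.~Liu.
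Automatic parameter derivations in k$^2$U framework.
arXiv:1605.00119, 2016.

\bibitem{Collatz}
L.~Collatz.
Einschlie{\ss}ungssatz f\"ur die charakteristischen Zahlen von Matrizen.
\emph{Mathematische Zeitschrift}, 48:221--226, 1942.

\bibitem{DRBB09}
R.~I. Davis, T.~Rothvo{\ss}, S.~K. Baruah, and A.~Burns.
Exact quantification of the sub-optimality of uniprocessor fixed priority pre-emptive scheduling.
\emph{Real-Time Systems}, 43(3):211--258, 2009.

\bibitem{DG00}
R.~Devillers and J.~Goossens.
Liu and Layland's schedulability test revisited.
\emph{Information Processing Letters}, 73:157--161, 2000.

\bibitem{LSD89}
J.~P. Lehoczky, L.~Sha, and Y.~Ding.
The rate monotonic scheduling algorithm: Exact characterization and average case behavior.
In \emph{IEEE Real-Time Systems Symposium}, pages 166--171, 1989.

\bibitem{LC14}
C.~Liu and J.-J. Chen.
Bursty-interference analysis techniques for analyzing complex real-time task models.
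In \emph{IEEE Real-Time Systems Symposium}, 2014.

\bibitem{LL73}
C.~L. Liu and J.~W. Layland.
Scheduling algorithms for multiprogramming in a hard-real-time environment.
\emph{Journal of the ACM}, 20(1):46--61, 1973.

\bibitem{Wielandt}
H.~Wielandt.
Unzerlegbare, nicht negative Matrizen.
\emph{Mathematische Zeitschrift}, 52:642--648, 1950.

\end{thebibliography}

\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:total}]
Write $x=C_k/t_k$ and $S=x+\sum_{i<k}U_i$. In the first case $\alpha+\beta<1$ and $t_i\le t_k$, so $L_k\le St_k\le t_k$. In the other two cases we verify Eq.~\eqref{eq:hyper} in the equivalent form
\begin{equation}
\label{eq:prod}
(\alpha+\beta x)\prod_{i=1}^{k-1}(1+\beta U_i)\le\alpha+\beta .
\end{equation}

In the second case $q^{k-1}=r^k/\alpha<\alpha^{k-1}$, so $q<\alpha$. The $k$ numbers $1+\beta x/\alpha$ and $(1+\beta U_i)/q$, for $i<k$, therefore have sum at most $1+(k-1+\beta S)/q\le k$. By AM--GM their product is at most $1$. Multiplying by $\alpha q^{k-1}=\alpha+\beta$ gives Eq.~\eqref{eq:prod}.

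In the third case the $k$ factors in Eq.~\eqref{eq:prod} have sum $\alpha+k-1+\beta S\le kr$. By AM--GM their product is at most $r^k=\alpha+\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
Since $1+\beta U_i\le e^{\beta U_i}$, Eq.~\eqref{eq:log} implies Eq.~\eqref{eq:prod}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
By Baruah et al.\ \cite{BMR90}, a sporadic task system is feasible on a preemptive unit-speed processor if and only if $\sum_i dbf_i(t)\le t$ for all $t\ge0$, where
\[
dbf_i(t)=\max\Bigl\{0,\floor{\frac{t-D_i}{T_i}}+1\Bigr\}C_i .
\]

For the first statement, take a feasible system and multiply its execution times by $\Omega$. The scaled system has $\sum_i dbf_i(t)\le\Omega t$. As in \cite{k2U}, we use this for $t\to\infty$ and for $t=D_k$. The limit gives $\sum_iU_i\le\Omega$. Since $D_i\le T_i$, we have $dbf_i(D_k)\ge\floor{D_k/T_i}C_i$. Under DM, each task in $hp(\tau_k)\cup\{\tau_k\}$ also has $D_i\le D_k$, and so $dbf_i(D_k)\ge C_i$. Hence $W_k\le\sum_i dbf_i(D_k)\le\Omega D_k$, and the left-hand side of Eq.~\eqref{eq:fp-c} is at most $\Omega e^{\Omega}=1$.

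For the second statement, take $100$ implicit-deadline tasks for each of the periods $6$, $7$, and $8$, all with execution time $0.02$. Their total utilization is $73/84$. Add a task $\tau_k$ with $C_k=4$, $D_k=10$, and $T_k=100$.

This system is feasible at unit speed. For $t<10$ the demand is at most $73t/84$. For $t\ge31$ we have $dbf_k(t)\le4t/31$, and $4/31+73/84<1$. For $10\le t<31$ the demand is $4+2(\floor{t/6}+\floor{t/7}+\floor{t/8})$, which increases only at the following times:
\begin{center}
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|ccccccccc}
$t$ & 10&12&14&16&18&21&24&28&30\\ \hline
demand & 10&12&14&16&18&20&24&26&28
\end{tabular}
\end{center}

Under DM, all $300$ short tasks belong to $hp_1(\tau_k)$. At speed $1.77$, each has a utilization $y<0.002$, for which $\ln(1+y)\ge y-y^2/2\ge0.999y$. The logarithm of the left-hand side of Eq.~\eqref{eq:fp-a} is thus at least
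\[
\ln\Bigl(1+\frac{0.4}{1.77}\Bigr)+\frac{0.999\cdot73}{84\cdot1.77}>0.2036+0.4904 .
\]
This sum is $0.694>\ln2$. So Eq.~\eqref{eq:fp-a} rejects $\tau_k$ at speed $1.77$, and therefore at every lower speed.
\end{proof}

\end{document}
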